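\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\title{Spectral criteria for inhomogeneous consensus processes with positive diagonals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sd}{\mathcal{S}_{n,\delta}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\maketitle

\begin{abstract}
We study what the eigenvalues of row-stochastic $n\times n$ matrices say about their backward products. All diagonal entries are at least a fixed $\delta>0$. The other positive entries may be arbitrarily small.

If every matrix has spectral gap at least $\gamma$, then for fixed $n$ and $\delta$ the smallest possible gap of the joint spectral radius has the exact order $\gamma^{3/2}$ for $n=3$ and
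\[
\gamma\,\bigl(\gamma\log(e/\gamma)\bigr)^{(n-2)^2/(n-1)}\qquad\text{for } n\geq4.
\]
Nonincreasing lower bounds on the gaps guarantee consensus if and only if the corresponding series diverges. We prove such a test for every number of limit opinions.

For weights which do not oscillate, for instance logarithmico-exponential functions of time, we give a full characterization. The product always converges, and for late starting times the rank of its limit is the number of indices $k$ with $\sum_t(1-|\lambda_k(A(t))|)<\infty$.
\end{abstract}

\section{Introduction}

Suppose that $n$ agents repeatedly replace their opinions by weighted averages, so that $x(t+1)=A(t)x(t)$ with row-stochastic confidence matrices $A(t)$. For a constant matrix \cite{DeGroot} the eigenvalues $1=|\lambda_1|\geq|\lambda_2|\geq\dots\geq|\lambda_n|$ tell us whether the agents reach consensus and how fast. We ask how much of this remains true when the matrix changes. Throughout, each agent puts a weight of at least $\delta>0$ on its own opinion.

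The question comes from Lorenz \cite{Lorenz2006}. He groups the process into subproducts with a common zero pattern and removes their eigenvalue $1$. Each resulting matrix has spectral radius below one, but he observes that this does not force their joint spectral radius below one. He therefore turns to coefficients of ergodicity and proves a series test in terms of the smallest positive entries (see also \cite{Lorenz2011}). In closing he suggests that the two approaches together might characterize convergence and consensus.

The qualitative side is known. For a compact set of matrices with positive diagonals and $|\lambda_2|<1$, all backward products reach consensus \cite{Cao,BlondelOlshevsky}. Estimates of the rate usually start from the graphs and lower bounds on the weights \cite{Angeli,Charron}; see \cite{Ofir} for recent work on rates. If $|\lambda_2|\leq1-\gamma$, the entries of order at least $\gamma$ form a rooted graph, and \cite{Charron} yields a rate of order at least $\gamma^{n-1}$. For symmetric matrices the rate is $\gamma$, and singular value methods apply when the evolving distributions stay comparable to a fixed one \cite{Saloff}. To our knowledge the true order in general has not been determined.

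We show that it is $\phi_{n-1}(\gamma)$, where
\begin{equation}\label{eq:phi}
\phi_1(\gamma)=\gamma,\quad \phi_2(\gamma)=\gamma^{3/2},\quad
\phi_m(\gamma)=\gamma\Bigl(\gamma\log\frac e\gamma\Bigr)^{(m-1)^2/m}\quad(m\geq3).
\end{equation}
For fixed $n$ and $\delta$ our results are the following.
\begin{itemize}
\item Spectral gaps of at least $\gamma$ force a joint spectral gap of at least a constant times $\phi_{n-1}(\gamma)$. This order, including the logarithm, is attained (theorem \ref{thm:jsr}).
\item Let $\gamma_t\in(0,1-\delta]$ be nonincreasing and $1\leq g<n$. The bounds $|\lambda_{g+1}(A(t))|\leq1-\gamma_t$ force all limit points of the product to have rank at most $g$ if and only if $\sum_t\phi_{n-g}(\gamma_t)=\infty$ (theorem \ref{thm:series}).
\item If the weights do not oscillate, the whole product converges, and the single eigenvalue series give the exact rank of the limit for late starting times (theorem \ref{thm:regular}).
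\end{itemize}

The closest predecessors of the last result come from simulated annealing. Tsitsiklis \cite{Tsitsiklis} and Niemiro and Pokarowski \cite{Niemiro} treat weights of the order of powers of a single small parameter. Anily and Federgruen \cite{Anily} use eventual monotonicity to bound the variation of stationary vectors, and we borrow this idea. Our theorem allows several unrelated scales and any number of limit opinions.

Section \ref{sec:proc} introduces a coefficient of ergodicity for $g+1$ rows, and section \ref{sec:diag} proves the main estimate for it. The three theorems follow in sections \ref{sec:jsr}, \ref{sec:conv} and \ref{sec:regular}.

\section{Consensus processes}\label{sec:proc}

Stochastic always means row-stochastic, and $\|\cdot\|$ is the row-sum norm. Fix $n\geq2$ and $0<\delta<1$. Let $\Sd$ be the set of stochastic $n\times n$ matrices with all diagonal entries at least $\delta$. We count eigenvalues with algebraic multiplicity and put
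\[
\gap_k(A):=1-|\lambda_k(A)|.
\]
The letters $c,C$ denote positive constants which depend only on $n$ and $\delta$ and may change from line to line. We write $a\asymp b$ if $cb\leq a\leq Cb$.

The \emph{backward accumulation} is $A(t,s):=A(t-1)\cdots A(s)$. Its $i$-th row is the distribution of a \emph{walker} who starts at $i$ and moves according to $A(t-1),\dots,A(s)$, in this order. A \emph{consensus matrix} is a stochastic matrix of rank one. The convex hull of the rows of $A(t,s)$ shrinks as $t$ grows. Hence, if one limit point is a consensus matrix, then $A(t,s)$ converges to it.

Fix $1\leq g<n$ and put $m:=n-g$ and $\kappa:=\binom{g+1}{2}^{-1}$. The \emph{overlap} of a stochastic $(g+1)\times n$ matrix $P$ is
\[
\Omega(P):=g+1-\sum_i\max_kp_{ki}.
\]
It is the sum of the entries that remain when one largest entry is deleted from each column. With $o_{kl}:=\sum_i\min\{p_{ki},p_{li}\}$ we therefore have
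\begin{equation}\label{eq:pairs}
\max_{k<l}o_{kl}\leq\Omega(P)\leq\sum_{k<l}o_{kl}.
\end{equation}
The function $\Omega$ is concave, and $\Omega(PM)\geq\Omega(P)$ for stochastic $M$.

For a stochastic $n\times n$ matrix $M$ let $\omega(M):=\min_U\Omega(UM)$, where $U$ runs over the stochastic $(g+1)\times n$ matrices. By concavity it is enough to consider those $U$ which select rows of $M$, possibly with repetition. The function $\omega$ is continuous and concave. It does not decrease when $M$ is multiplied on either side by a stochastic matrix. It vanishes exactly if $M$ has $g+1$ rows with pairwise disjoint supports. For $g=1$ the number $1-\omega(M)$ is the usual coefficient of ergodicity $\tau(M)$.

The first proposition collects two standard arguments, coupling and passage to an idempotent limit (compare \cite{Blackwell}).

\begin{proposition}\label{prop:rank}
\textup{(a)} For stochastic $n\times n$ matrices $M_1,\dots,M_k$,
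\[
\omega(M_1\cdots M_k)\geq\kappa\Bigl(1-\exp\bigl(-\kappa\textstyle\sum_i\omega(M_i)\bigr)\Bigr).
\]
\textup{(b)} If $\inf_s\lim_{t\to\infty}\omega(A(t,s))>0$, then for every $s$ all limit points of $A(t,s)$ have rank at most $g$.
\end{proposition}

\begin{proof}
(a) Start $g+1$ walkers anywhere. If their positions before the step $M_i$ are distinct, then by (\ref{eq:pairs}) two of them can be coupled to meet in this step with probability at least $\kappa\omega(M_i)$. Walkers who have met move together. In the end some pair coincides with probability at least $1-\prod_i(1-\kappa\omega(M_i))$, so one fixed pair $k,l$ does with at least $\kappa$ times this probability. This is a lower bound for $o_{kl}$.

(b) Take times $t_k\to\infty$ along which the given limit point is approached. Passing to subsequences, we may assume that $X(u):=\lim_kA(t_k,u)$ exists for all $u$ and that $X(t_k)\to E$. From $X(u)=X(t_k)A(t_k,u)$ we get $X(u)=EX(u)$, and then $E=E^2$. The assumption gives $\omega(E)>0$. The rank of a stochastic idempotent is the number of its essential classes, and rows from different essential classes have disjoint supports. So $E$ has rank at most $g$, and so has $X(s)=EX(s)$.
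\end{proof}

\begin{proposition}\label{prop:frozen}
There are $q\in\N$ and $\beta>0$, depending only on $n$, such that every stochastic $A$ with $\gap_{g+1}(A)\geq\gamma>0$ satisfies $\omega(A^{q\lceil1/\gamma\rceil})\geq\beta$.
\end{proposition}

\begin{proof}
The stochastic matrices $B$ with $|\lambda_{g+1}(B)|\leq1/2$ form a compact set, which contains $A^{\lceil1/\gamma\rceil}$. For each such $B$ the limit points of $B^k$ have rank at most $g$, so $\omega$ is positive on them. Hence the increasing open sets $\{B:\omega(B^k)>0\}$ cover the compact set. One of them, with $k=q$, covers it alone. Let $\beta$ be the minimum of $\omega(B^q)$.
\end{proof}

\section{The positive diagonal}\label{sec:diag}

Connectivity tells us that mass flows out of a set of large entries, but more mass may flow back. A spectral gap gives a net gain in some other entry.

For $j\geq1$ a \emph{$j$-set} is a set of $g+j$ positions in a $(g+1)\times n$ matrix which meets every row. It has \emph{level} $y$ if all its entries are at least $y$.

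\begin{proposition}\label{prop:gain}
Let $A$ and $P$ be stochastic, with $\gap_{g+1}(A)\geq\gamma>0$. Let $S$ be a $j$-set of level $y>0$ in $P$, where $y\geq2\Omega(P)$. Then some entry of $\Delta:=PA-P$ outside $S$ is at least $c\gamma y$. If $j=m$, the sum of all entries of $\Delta$ outside $S$ is at least $c\gamma y$.
\end{proposition}

\begin{proof}
An entry in $S$ exceeds $\Omega(P)$. So it is the largest of its column, and the other entries of that column are at most $y/2$. In particular the nonempty sets $S_k:=\{i:(k,i)\in S\}$ are disjoint.

Let $f^k_i$ be the probability that the homogeneous chain $A$, started at $i$, visits $\bigcup_lS_l$ and does so first in $S_k$. Time zero counts as a visit. Then $\sum_kf^k\leq\one$, and $Af^k=f^k$ outside $\bigcup_lS_l$. For $i\in S_l$ put
\[
d_i:=1-(Af^l)_i\geq\sum_{k\neq l}(Af^k)_i\geq0,
\]
and let $d$ be the sum of all $d_i$.

We have $Af^k\geq f^k-d\one$, and thus $(A^Tf^k)_i\geq1-Td$ for $i\in S_k$ and every power $T\in\N$. Choose $i_k\in S_k$ and let $P'$ consist of the rows $i_k$ of this power of $A$. Then
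\[
\sum_i\max_kp'_{ki}\geq\sum_{k,i}p'_{ki}f^k_i\geq(g+1)(1-Td).
\]
With $T=q\lceil1/\gamma\rceil$, proposition \ref{prop:frozen} gives $\beta\leq(g+1)Td$. Hence $d\geq c\gamma$.

The rows of $\Delta$ sum to zero, so
\[
\sum_{k,i}(1-f^k_i)\Delta_{ki}
=\sum_l\sum_{i\in S_l}\Bigl(p_{li}d_i-\sum_{k\neq l}p_{ki}(Af^k)_i\Bigr)\geq\frac{yd}2.
\]
The weights $1-f^k_i$ lie in $[0,1]$ and vanish on $S$, which gives the first claim. If $j=m$, the sets $S_k$ cover all indices and all weights outside $S$ equal one.
\end{proof}

For $0<\gamma\leq1$ we define
\[
\ell:=\begin{cases}1,&m\leq2,\\ \log(e/\gamma),&m\geq3,\end{cases}
\qquad\vartheta:=\gamma\ell,\qquad N:=\bigl\lceil\vartheta^{(m-1)/m}/\gamma\bigr\rceil.
\]
The functions $\vartheta$ and $\phi_m$ increase with $\gamma$ and are at most one. Halving $\gamma$ changes $\vartheta$, $\phi_m$ and $N$ by bounded factors. Moreover $\ell\leq N\leq2/\gamma$ and
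\begin{equation}\label{eq:balance}
(\gamma N)^m\asymp\vartheta^{m-1}\asymp N\phi_m(\gamma).
\end{equation}

The idea of the next proof is this. If mass accumulates undisturbed for $N$ steps, it passes through $m$ stages and creates overlap of order $(\gamma N)^m$. Interrupting this creates overlap of order $\vartheta^{m-1}$. The logarithm appears because an entry can shrink at most by the factor $\delta$ in one step.

\begin{proposition}\label{prop:window}
If $m=1$, then $\omega(A)\geq c\gap_{g+1}(A)$ for all $A\in\Sd$.

If $m\geq2$, there are $\eta,\gamma_*>0$, depending only on $n$ and $\delta$, with the following property. For $\gamma\leq\gamma_*$, every product $M$ of $4N$ matrices from $\Sd$ with $\gap_{g+1}\geq\gamma$ satisfies $\omega(M)\geq\eta\vartheta^{m-1}$.
\end{proposition}

\begin{proof}
For $m=1$, Gershgorin's theorem gives an off-diagonal entry $a_{ij}\geq\gap_n(A)/(2n)$. Since $a_{jj}\geq\delta$, the claim follows from (\ref{eq:pairs}).

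Let $m\geq2$. We take $\eta\leq1$ and assume throughout that $\gamma$ is small in terms of $n$ and $\delta$. The constants $c,C$ will not depend on $\eta$. Suppose that $\Omega(UM)<\eps:=\eta\vartheta^{m-1}$. Let $P(t)$ be $U$ times the $t$ leftmost factors of $M$, and call the passage from $P(t)$ to $P(t+1)$ step $t$. Then $\Omega(P(t))$ is nondecreasing and less than $\eps$, and
\[
P(t+1)\geq\delta P(t)\quad\text{entrywise}.
\]
By proposition \ref{prop:gain} there is a constant $\alpha\in(0,\delta/2]$ with the following property.
\begin{itemize}
\item[(G)] Let a $j$-set have level $y\geq2\eps/\delta$ at time $t<4N$. If $j<m$, some position outside it gains at least $\alpha\gamma y$ in step $t$. If $j=m$, the overlap gains at least $\alpha\gamma y$.
\end{itemize}
For $j=m$ we have used that the set carries the column maxima of both $P(t)$ and $P(t+1)$. Put
\[
Z_j:=\frac{2\eps}\delta(\alpha\gamma)^{j-m}\leq C\eta\,\ell^{m-1}\gamma^{j-1}\qquad(1\leq j\leq m).
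\]
We draw four consequences. The times in their hypotheses lie in $[0,3N]$.

\medskip\noindent
(G1) \emph{If a $j$-set has level $y\geq Z_j$ at time $t$, the overlap gains at least $y(\alpha\gamma)^{m-j+1}$ in step $t+m-j$.}

For $j<m$, (G) gives a $(j+1)$-set of level $\alpha\gamma y\geq Z_{j+1}$ at time $t+1$. Iterate.

\medskip\noindent
(G2) \emph{For $1\leq j\leq m$, no $(j+1)$-set has level $\delta Z_j$.}

For $j<m$ the overlap would gain $2\eps$ by (G1). For $j=m$, two of the $n+1$ positions would share a column, and the overlap would be at least $2\eps$.

\medskip\noindent
(G3) \emph{Let $j<m$, and let a fixed $j$-set $S$ have level $y\geq Z_j$ throughout $[a,b]$. Then one fixed position outside $S$ gains at least $\alpha\gamma y$ in every step of $[a,b)$. No other position outside $S$ gains as much in any of these steps.}

By (G) there is such a position in every step. Two different ones, in the same step or in consecutive steps, would extend $S$ to a $(j+2)$-set of level $\delta\alpha\gamma y\geq\delta Z_{j+1}$. This contradicts (G2).

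\medskip\noindent
(G4) \emph{If a fixed $j$-set has level $y\geq Z_j$ throughout $[a,a+D]$, where $m\leq D\leq N$, then $\eps\geq cy(\gamma D)^{m-j+1}$.}

Put $D':=\lfloor D/m\rfloor$ and note that $\alpha\gamma D'\leq1$. For $j<m$, (G3) gives a fixed $(j+1)$-set of level $\alpha\gamma D'y\geq Z_{j+1}$ on $[a+D',a+D]$. Iterating, we get an $m$-set of level $(\alpha\gamma D')^{m-j}y$ during at least $D'$ steps. Now add up the gains of the overlap from (G).

\medskip
It remains to show that $\eps\geq c\vartheta^{m-1}$, which is a contradiction for small $\eta$. Let $R(t)$ consist of the position of one largest entry in each row of $P(t)$. It is a $1$-set of level $1/n$. If $R(t)\neq R(t+1)$, there is a $2$-set of level $\delta/n$ at time $t+1$.

Let $m=2$, and take $\eta$ so small that $Z_1\leq1/n$. By (G2), $R(t)$ is constant on $[0,N]$. Then (G4) gives $\eps\geq c(\gamma N)^2\geq c\vartheta$.

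From now on let $m\geq3$. Put $\sigma:=\alpha\gamma/n$ and $\xi:=1/(3m)$. By (G) we can choose positions $z(t)\notin R(t)$ which gain at least $\sigma$ in step $t$.

\medskip\noindent
\emph{A first accumulation.} Suppose that $t<N$ and $(R(t),z(t))\neq(R(t+1),z(t+1))$. Then a $3$-set has level $\delta\sigma$ at time $t+2$. If $R$ changes, this follows from (G). Otherwise take $R(t)\cup\{z(t),z(t+1)\}$. Since $\delta\sigma\geq Z_3$, (G1) shows that the overlap gains $c\gamma^{m-1}$ in step $t+m-1$. So there are at most $C\ell^{m-1}$ such times $t$.

Hence $(R(t),z(t))$ is constant during some $cN/\ell^{m-1}$ consecutive steps of $[0,N)$. Let $S$ be the $2$-set $R(t)\cup\{z(t)\}$ of this run, and let $a\leq N$ be the time at its end. As $N\geq\gamma^{-1/m}$, the set $S$ has level $\gamma^{1-2\xi}$ at time $a$.

\medskip\noindent
\emph{Diverted steps.} Let $u(t)$ be the smallest entry of $P(t)$ on $S$, and put
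\[
y:=\gamma^{1-\xi}\geq Z_2,\qquad
k:=\Bigl\lfloor\frac{\xi\log(1/\gamma)}{2\log(1/\delta)}\Bigr\rfloor\asymp\ell.
\]
Call a step $t\geq a$ \emph{diverted} if $z(t)\notin S$. Let $b$ be the last time in $[a,3N]$ such that $[a,b)$ contains at most $2k$ diverted steps.

If $u(t)\geq y$ and $t\leq3N$, then $R(t)\subset S$ by (G2). If in addition step $t$ is not diverted, then $S=R(t)\cup\{z(t)\}$ and
\begin{equation}\label{eq:grow}
u(t+1)\geq\min\{u(t)+\sigma,\ \delta/n\}.
\end{equation}
In a diverted step we still have $u(t+1)\geq\delta u(t)$. Since $\delta^{2k}\gamma^{1-2\xi}\geq y$, induction shows that $S$ has level $y$ throughout $[a,b]$.

By (G3) one position $z^*\notin S$ gains in every step of $[a,b)$. Because $\sigma\geq\alpha\gamma y$, it equals $z(t)$ in each diverted step. So after $i$ diverted steps its entry stays at least $i\sigma$ until time $b$.

\medskip\noindent
\emph{Three cases.} Suppose first that no step in $[a,a+N)$ is diverted. By (\ref{eq:grow}) the set $S$ has level $\sigma N/2\geq Z_2$ on the second half of $[a,a+N]$. Then (G4) gives $\eps\geq c(\gamma N)^m\geq c\vartheta^{m-1}$.

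Otherwise let $t'<a+N$ be the first diverted step, and put $D:=\lceil\ell^2\rceil$. If $[t',t'+D]$ contains fewer than $k$ diverted steps, the $3$-set $S\cup\{z^*\}$ has level $\sigma\geq Z_3$ on $[t'+1,t'+1+D]$. Now (G4) and $2(m-2)\geq m-1$ give
\[
\eps\geq c\gamma(\gamma\ell^2)^{m-2}\geq c\vartheta^{m-1}.
\]

In the remaining case the $k$-th diverted step $t''$ is at most $t'+D$. Then $b\geq t''+1+k$, and $S\cup\{z^*\}$ has level $k\sigma$ on $[t''+1,t''+1+k]$. Here (G4) gives $\eps\geq c(k\gamma)^{m-1}\geq c\vartheta^{m-1}$.
\end{proof}

\section{The joint spectral radius}\label{sec:jsr}

We first construct a process which is as slow as proposition \ref{prop:window} permits. For $0<\gamma\leq1-\delta$ define the following stochastic matrices by their nonzero off-diagonal entries.
\begin{itemize}
\item In $W$, each $i\leq m$ gives weight $\gamma$ to $i+1$.
\item For $2\leq j\leq m$, the matrix $F_j$ differs from $W$ in two rows. Agent $j-1$ gives its weight $\gamma$ to $j+1$ instead of $j$. Agent $j$ gives weight $1-\delta$ to agent $1$ and none to $j+1$.
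\end{itemize}
Apart from loops these matrices have no cycles, so their eigenvalues are their diagonal entries. They lie in $\Sd$ and have $\gap_{g+1}=\gamma$. The $g$ states $m+1,\dots,n$ are absorbing.

For later use we allow varying gaps and step sizes. Let $m\geq2$, let $\gamma_t\in(0,1-\delta]$ be nonincreasing, and let $h_t\in[0,1]$ with $\sum h_t=\infty$. To apply a matrix $B$ for \emph{duration} $D$ means to set $A(t)=(1-h_t)I+h_tB$ on the shortest next run of steps with $\sum h_t\geq D$.

The process consists of rounds which start at times $0=t_0<t_1<\dots$. Round $i$ uses $\gamma=\gamma_{t_i}$, and we write $\vartheta_i$ for the corresponding $\vartheta$. It applies each of $F_m,F_{m-1},\dots,F_2$ for duration $m\ell/(1-\delta)$, and then $W$ for duration $N$. A walker meets $W$ first and then the \emph{sweep} $F_2,\dots,F_m$.

\begin{proposition}\label{prop:slow}
For $i<k$, the first row of $A(t_k,t_i)$ has mass at most $C\sum_{l=i}^{k-1}\vartheta_l^{m-1}$ on the absorbing states.
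\end{proposition}

\begin{proof}
Start the walker at $1$. Call a move to a larger state an \emph{advance}, and a move from $j-1$ to $j+1$ a \emph{skip}. Given the past, an advance has probability at most $h_t\gamma$. These bounds sum to at most $C\vartheta_l^{(m-1)/m}$ over round $l$, and to at most $C\vartheta_l$ over its sweep. The rounds which the walker meets before round $l$ have values of $\vartheta$ at most $\vartheta_l$. During a phase $F_j$ the state $j$ cannot be entered, and the walker stays there throughout with probability at most $e^{-m\ell}$.

Let $m=2$. Each sweep multiplies the mass in state $2$ by at most $e^{-2}$, so this mass is at most $C\vartheta_l^{1/2}$ during round $l$. Absorption from state $2$ in this round thus has probability at most $C\vartheta_l$. The same holds for absorption by a skip.

Let $m\geq3$. We claim that absorption implies one of the following events, for some round $l$.
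\begin{enumerate}
\item The walker stays at some $j$ throughout the phase $F_j$ of round $l$.
\item It advances at least $m-1$ times in the sweep of round $l$.
\item It advances at least $m$ times in rounds $l+1$ and $l$ together.
\end{enumerate}
By union bounds each of them has probability at most $C\vartheta_l^{m-1}$, so the claim suffices.

Suppose that the first event never occurs, and follow the walker after its last departure from $1$. It cannot be at $j$ when a phase $F_j$ begins, since it could then only stay or return to $1$. So if it is at a state $\geq j$ at that moment, it is at a state $\geq j+1$. By induction on $j$ it makes no skip in the rest of this sweep and is absorbed by the end of it.

This applies to every sweep which begins after the last departure. It also applies after a skip in $F_j$, which takes the walker to $j+1$. Hence there are two possibilities. Either the final excursion has exactly one skip and lies within one sweep, which gives the second event. Or it has no skip and lies within two consecutive rounds, which gives the third.
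\end{proof}

For a stochastic matrix $A$ let $A'$ be the induced map on $\R^n/\R\one$. This is the removal of one eigenvalue $1$ as in \cite{Blondel2005,Lorenz2006}, and $\rho(A')=|\lambda_2(A)|$. For a set $\Sigma$ of stochastic matrices the joint spectral radius of $\Sigma':=\{A':A\in\Sigma\}$ is
\[
\hat\rho(\Sigma'):=\lim_{k\to\infty}\ \sup_{A_1,\dots,A_k\in\Sigma}\|A_1'\cdots A_k'\|^{1/k},
\]
where any norm may be used.

\begin{theorem}\label{thm:jsr}
Let $0<\gamma\leq1-\delta$.

\textup{(a)} If $\Sigma\subset\Sd$ and $\rho(A')\leq1-\gamma$ for all $A\in\Sigma$, then
\[
1-\hat\rho(\Sigma')\geq c\,\phi_{n-1}(\gamma).
\]

\textup{(b)} There is such a set, consisting of at most $n-1$ positive matrices, with
\[
1-\hat\rho(\Sigma')\leq C\,\phi_{n-1}(\gamma).
\]
\end{theorem}

\begin{proof}
Here $g=1$ and $m=n-1$.

(a) The coefficient $\tau(M)=1-\omega(M)$ is the operator norm of $M'$ for the norm $\max_ix_i-\min_ix_i$ on the quotient. So $m=1$ is settled by proposition \ref{prop:window}. For $m\geq2$ we may replace $\gamma$ by $\min\{\gamma,\gamma_*\}$. The proposition and (\ref{eq:balance}) give
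\[
\hat\rho(\Sigma')\leq(1-\eta\vartheta^{m-1})^{1/(4N)}\leq1-c\,\phi_m(\gamma).
\]

(b) First take $\Sigma=\{W,F_2,\dots,F_m\}$. The bound is trivial if $m=1$ or if $\gamma$ is bounded away from zero, so let $m\geq2$ and let $\gamma$ be small. We identify the quotient with $\{x:x_n=0\}$. Then $A'$ is the upper left $m\times m$ block of $A$.

Use the construction with $h_t=1$ and $\gamma_t=\gamma$, and let $M$ be this block for the product over one round. By proposition \ref{prop:slow} there is an integer $k\asymp\vartheta^{1-m}$ with $\|M^{km}\|\geq1/2$. Since $\|M^k\|\leq1$, the Cayley--Hamilton theorem gives $\|M^{km}\|\leq2^m\rho(M^k)$. A round has at least $N$ steps, so
\[
\hat\rho(\Sigma')\geq(2^{-m-1})^{1/(kN)}\geq1-\frac C{kN}\geq1-C\phi_m(\gamma).
\]

To get positive matrices, let $J$ have all entries $1/n$ and put $p:=\phi_m(\gamma)$. Replace each $A$ by $(1-p)A+p(\delta I+(1-\delta)J)\in\Sd$. The nonnegative block $A'$ becomes $(1-p)A'+p\delta I$. Its spectral radius is still at most $1-\gamma$, and the joint spectral radius is at least $1-p$ times the old one.
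\end{proof}

The theorem also covers the setting of \cite{Lorenz2006}, where the matrices in $\Sigma\subset\Sd$ share a Gantmacher form and the eigenvalue $1$ is removed from each essential class. The reduced matrices are block triangular, so their joint spectral radius is the maximum over the diagonal blocks \cite{Jungers}. Part (a) applies to each essential class directly, and to each inessential class after adding one absorbing state. Thus, if all reduced matrices have spectral radius at most $1-\gamma$, their joint spectral radius is at most $1-c\phi_b(\gamma)$. Here $b$ is the size of the largest reduced diagonal block.

\section{Convergence}\label{sec:conv}

We now let the gaps tend to zero. The basic case of the next theorem is $h_t=1$. Smaller step sizes describe agents who become less willing to move.

\begin{theorem}\label{thm:series}
Let $1\leq g<n$, let $\gamma_t\in(0,1-\delta]$ be nonincreasing, and let $h_t\in[0,1]$. The following are equivalent.
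\begin{itemize}
\item[\textup{(i)}] $\sum_th_t\,\phi_{n-g}(\gamma_t)=\infty$.
\item[\textup{(ii)}] Whenever $A(t)=(1-h_t)I+h_tB(t)$ with $B(t)\in\Sd$ and $\gap_{g+1}(B(t))\geq\gamma_t$ for all $t$, every limit point of $A(t,0)$ has rank at most $g$.
\end{itemize}
For $g=1$ the conclusion in \textup{(ii)} means convergence to a consensus matrix.
\end{theorem}

\begin{proof}
We use the following observation twice. For increasing times $t_i$ call $i$ \emph{steep} if $\gamma_{t_{i+1}}<\gamma_{t_i}/2$. Along the steep indices $\gamma_{t_i}$ decreases geometrically. So for $m\geq2$ they contribute a finite amount to $\sum_i\vartheta(\gamma_{t_i})^{m-1}$.

Assume (i). By proposition \ref{prop:rank}(b) it is enough to prove
\begin{equation}\label{eq:goal}
\lim_{t\to\infty}\omega(A(t,s))\geq\kappa\qquad\text{for all }s.
\end{equation}

First let all $h_t=1$. For $m=1$, (\ref{eq:goal}) follows from propositions \ref{prop:window} and \ref{prop:rank}(a). For $m\geq2$ we may assume $\gamma_t\leq\gamma_*$. Put $t_0:=s$ and $t_{i+1}:=t_i+4N(\gamma_{t_i}/2)$. By (\ref{eq:balance}) the interval $[t_i,t_{i+1})$ contributes at most $C\vartheta(\gamma_{t_i})^{m-1}$ to the series in (i). So $\sum\vartheta(\gamma_{t_i})^{m-1}$ diverges, even without the steep indices. For each index which is not steep, proposition \ref{prop:window} gives
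\[
\omega(A(t_{i+1},t_i))\geq c\,\vartheta(\gamma_{t_i})^{m-1}.
\]
Now proposition \ref{prop:rank}(a) yields (\ref{eq:goal}).

For general $h_t$, keep each $B(t)$ independently with probability $h_t$ and replace it by $I$ otherwise. The expected accumulation is $A(t,s)$. Almost surely the sum of $\phi_m(\gamma_t)$ over the kept steps diverges, because its terms are independent and bounded and their expectations have an infinite sum. The bounds $\gamma_t$ of the kept steps are still nonincreasing. So the random process satisfies (\ref{eq:goal}) almost surely, and concavity of $\omega$ passes this to the expectation.

Now suppose that (i) fails. If $\sum h_t\gamma_t<\infty$, take $B(t)=W$ with parameter $\gamma_t$. The entry $(1,1)$ of $A(t,0)$ has a positive limit, and the last $g$ rows are those of $I$. So all limit points have rank at least $g+1$.

Otherwise $m\geq2$ and $\sum h_t=\infty$, and we use the process of section \ref{sec:jsr}. A round $i$ which is not steep contributes at least $c\vartheta_i^{m-1}$ to the series in (i). Hence $\sum\vartheta_i^{m-1}<\infty$. By proposition \ref{prop:slow} there is an $i$ such that, for all $k>i$, the first row of $A(t_k,t_i)$ has mass at least $1/2$ in the first $m$ columns. So $A(t,t_i)$ has a limit point of rank at least $g+1$. The same holds for $A(t,0)$, since all $A(t)$ are invertible.
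\end{proof}

For example, second eigenvalues which stay a distance of order $t^{-a}$ from the unit circle guarantee consensus exactly for
\[
a\leq\frac{n-1}{n^2-3n+3}.
\]
The thresholds for $n=2,3,4,5$ are $1$, $2/3$, $3/7$ and $4/13$.

Monotonicity cannot simply be dropped, as a variant of Moreau's example \cite{Moreau} shows. For $n=3$ and $g=1$, use $W$ with a fixed $\gamma$ infinitely often. After its $k$-th use insert $k$ steps in which only agent $2$ moves, giving weight $1-\delta$ to agent $1$. The absorption probabilities are bounded by the summable terms $\gamma\delta^k$, so there is no consensus.

\section{Discussion on weights which do not oscillate}\label{sec:regular}

The slow process of section \ref{sec:jsr} changes its graph again and again. Without such changes the eigenvalues give complete information on the rank.

We call $(A(t))_{t\in\N}$ \emph{non-oscillating} if the following holds for all real polynomials $p,q$ in the matrix entries. Either $q(A(t))=0$ for all large $t$, or $p(A(t))/q(A(t))$ is defined and monotone for all large $t$. By a theorem of Hardy \cite{Hardy} this holds whenever the entries are built from $t$ and real constants by finitely many arithmetic operations, exponentials and logarithms.

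\begin{theorem}\label{thm:regular}
Let $A(t)\in\Sd$ be non-oscillating, and let
\[
g:=\#\Bigl\{k:\ \sum_t\bigl(1-|\lambda_k(A(t))|\bigr)<\infty\Bigr\}.
\]
Then $A(\infty,s):=\lim_{t\to\infty}A(t,s)$ exists for every $s$. Its rank is at most $g$, and it equals $g$ for all large $s$. In particular, the process reaches consensus from every starting time if and only if $\sum_t(1-|\lambda_2(A(t))|)=\infty$.
\end{theorem}

The proof uses spanning forests. A \emph{forest} has a set of roots and one arc $i\to j\neq i$ from every other index $i$, with no cycles. Its weight is the product of the $a_{ij}$ over its arcs. Let $w_k$ be the total weight of the forests with $k$ roots. Let $(G_k)_{ij}$ be the total weight of those among them in which $i$ belongs to the tree with root $j$. We set $w_0=0$ and $G_0=0$. By definition,
\begin{equation}\label{eq:forest}
G_k\one=w_k\one,\qquad\tr G_k=kw_k,\qquad0\leq(G_k)_{ij}\leq(G_k)_{jj}.
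\end{equation}
Also, $w_k>0$ exactly for $g_0\leq k\leq n$, where $g_0$ is the number of essential classes. This number is the multiplicity of the eigenvalue $1$.

With $L:=I-A$, the matrix forest theorem \cite{Chebotarev} states that $\det(zI+L)=\sum_kw_kz^k$ and $\operatorname{adj}(zI+L)=\sum_kG_kz^{k-1}$. Comparing coefficients gives
\begin{equation}\label{eq:poisson}
LG_k=G_kL=w_{k-1}I-G_{k-1}.
\end{equation}
The following relation is known for one-parameter families \cite{Wentzell,Pokarowski}. We need it uniformly.

\begin{proposition}\label{prop:forest}
If $A\in\Sd$ and $w_k>0$, then $\gap_k(A)\asymp w_{k-1}/w_k$.
\end{proposition}

\begin{proof}
Evaluating $G_kLG_{k+1}$ in two ways gives
\[
(w_{k-1}I-G_{k-1})G_{k+1}=G_k(w_kI-G_k)\qquad(1\leq k<n).
\]
By (\ref{eq:forest}) we have $\tr(G_{k-1}G_{k+1})\leq(k-1)w_{k-1}w_{k+1}$. Taking traces thus yields $2w_{k-1}w_{k+1}\leq kw_k^2$. So the ratios $w_{k-1}/w_k$ increase with $k$, up to bounded factors. For $g_0\leq k<n$ and $x:=w_k/w_{k+1}$ it follows that $w_ix^i\leq Cw_kx^k$ for all $i$.

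Let $\mu_1\leq\dots\leq\mu_n$ be the moduli of the eigenvalues of $L$. Jensen's formula gives
\[
x^k\mu_{k+1}\cdots\mu_n\leq\prod_j\max\{x,\mu_j\}\leq\max_{|z|=x}|\det(zI+L)|\leq Cw_kx^k.
\]
Vieta's formulas give $w_k\leq C\mu_{k+1}\cdots\mu_n$. Hence $w_k\asymp\mu_{k+1}\cdots\mu_n$, which is trivially true for $k=n$ and $k<g_0$ as well. Thus $w_{k-1}/w_k\asymp\mu_k$ for $k\geq g_0$.

It remains to compare $1-|\lambda|$ with $|1-\lambda|$. Every eigenvalue of $A$ satisfies $|\lambda-\delta|\leq1-\delta$, which implies $1-|\lambda|\geq\delta\operatorname{Re}(1-\lambda)$. By the theorem of Dmitriev and Dynkin \cite{Dmitriev}, every eigenvalue of a stochastic $n\times n$ matrix satisfies $\operatorname{Re}(1-\lambda)\geq\sin(\pi/n)|1-\lambda|$. So $1-|\lambda|\asymp|1-\lambda|$, and this comparison survives sorting.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:regular}]
We have $w_g(A(t))>0$ for all large $t$. This is clear for $g=n$. For $g<n$ the polynomial $w_g$ would otherwise vanish for all large $t$, and so would $\gap_{g+1}(A(t))$, against the definition of $g$.

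\medskip\noindent
\emph{All limit points have rank at most $g$.} Let $g<n$. For large $t$ the number $\gamma_t:=\gap_{g+1}(A(t))$ is positive by proposition \ref{prop:forest}. Let $H(t)$ be the substochastic matrix which moves $g+1$ walkers at distinct states independently according to $A(t)$, and kills them when two meet. Its entries are polynomials in those of $A(t)$.

Keep $t$ fixed for the moment. By proposition \ref{prop:frozen}, (\ref{eq:pairs}) and the Cauchy--Schwarz inequality, the walkers are killed within $q\lceil1/\gamma_t\rceil$ steps with probability at least $(\kappa\beta)^2/n$. So the vector of expected lifetimes $(I-H(t))^{-1}\one$ has entries at most $C/\gamma_t$. Let $v(t)$ be this vector, scaled to have sum one. Then
\[
H(t)v(t)=v(t)-\theta_t\one\qquad\text{with }\theta_t\geq c\gamma_t.
\]
The entries of $v(t)$ are bounded rational functions of $A(t)$, so they are eventually monotone. Hence $V:=\sum_{u\geq s}\|v(u+1)-v(u)\|$ is finite for large $s$.

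Now run the walkers through $A(t-1),\dots,A(s)$. Let $\pi_t$ be the unit row vector of their starting positions, and put $\pi_u:=\pi_{u+1}H(u)$. The probability that no two meet is $\pi_s\one$. Summation by parts gives
\[
\pi_s\one\sum_{u=s}^{t-1}\theta_u\leq\sum_{u=s}^{t-1}\theta_u\pi_{u+1}\one
=\sum_{u=s}^{t-1}(\pi_{u+1}-\pi_u)v(u)\leq1+V.
\]
Since $\sum\theta_u=\infty$, the probability of a meeting tends to one. If we let walkers move together after they meet, we obtain (\ref{eq:goal}) as in proposition \ref{prop:rank}(a). It holds for large $s$ and hence for all $s$. Proposition \ref{prop:rank}(b) gives the claim.

\medskip\noindent
\emph{Convergence.} Let $Q(t)$ be $G_g/w_g$ evaluated at $A(t)$. It is stochastic, has trace $g$, and is a rational function of $A(t)$. So it has bounded variation and converges to a stochastic matrix $Q$ of trace $g$. By (\ref{eq:poisson}) and proposition \ref{prop:forest}, $Q(t)$ commutes with $A(t)$ and
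\[
\|A(t)Q(t)-Q(t)\|\leq2w_{g-1}/w_g\leq C\gap_g(A(t)).
\]
The right side is summable. Telescoping therefore shows that
\begin{equation}\label{eq:inv}
\sup_{t\geq s}\bigl(\|A(t,s)Q-Q\|+\|QA(t,s)-Q\|\bigr)\to0\qquad(s\to\infty).
\end{equation}

Let $\mathcal L_s$ be the set of limit points of $A(t,s)$, and let $M$ be any limit of matrices from $\mathcal L_{s_i}$ with $s_i\to\infty$. Then $M$ has rank at most $g$, and $MQ=QM=Q$ by (\ref{eq:inv}). So $Q$ has rank at most $g$. As its trace is $g$, it has the eigenvalue $1$ with multiplicity $g$. This eigenvalue is semisimple, so $Q$ is a projection of rank $g$. From $MQ=Q$ we see that $M$ and $Q$ have the same image, and thus $M=QM=Q$.

Hence the sets $\mathcal L_u$ shrink to $Q$ as $u\to\infty$. For $u\geq s$ we have $\mathcal L_s=\mathcal L_uA(u,s)$, so the diameter of $\mathcal L_s$ is at most that of $\mathcal L_u$. It is therefore zero, and $A(\infty,s)$ exists. Finally $A(\infty,s)\to Q$, so its rank is $g$ for large $s$.
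\end{proof}

By proposition \ref{prop:forest} the test can be carried out without computing eigenvalues. For example, let $n=3$ and $t\geq1$, and let the only off-diagonal weights be
\[
a_{12}=t^{-u}/3,\qquad a_{21}=t^{-v}/3,\qquad a_{23}=t^{-w}/3\qquad(u,v,w\geq0).
\]
Then $w_1=a_{12}a_{23}$ and $w_2=a_{12}+a_{21}+a_{23}$. The process converges, and it reaches consensus from every starting time exactly if $u+w-\min\{u,v,w\}\leq1$.

\section{Conclusion}

With diagonals bounded away from zero, the spectral radii of the single matrices control the joint spectral radius, and (\ref{eq:phi}) gives the exact order of this control. Together with coefficients of ergodicity it yields an exact series test for nonincreasing gap bounds. For $g>1$ this test bounds the number of limit opinions, but it does not assert that every agent converges. For non-oscillating weights every agent does converge, and the eigenvalues determine the number of limit opinions.

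Our constants rest on a compactness argument. Their optimal dependence on $n$ and $\delta$ remains open, as does an exact test for gap bounds which are not monotone.

\end{document}
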